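\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,graphicx}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bbm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
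\newcommand{\bz}{\mathbf{z}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathbf{Reg}_T^d}
\newcommand{\DM}{\textnormal{DM-\textsc{AdaGrad}}}
\newcommand{\MA}{\textnormal{M-\textsc{AdaGrad}}}

\title{Minimax Dynamic Regret of an Adaptive Gradient Method\\ for Strongly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Nazari and Khorram bounded the dynamic regret of \textsc{AdaGrad} with momentum, for strongly convex and smooth losses, by $O(\sum_i\|g_{1:T,i}\|(1+C^*_{T,i}))$. Here $g_{1:T,i}$ is the gradient history of coordinate $i$, and $C^*_{T,i}$ is the distance that the minimizers travel in that coordinate. We give an adaptive method, \DM, whose dynamic regret is
\[
O\Big(\sum_i\big[\log(2+\|g_{1:T,i}\|)+(\|g_{1:T,i}\|\,C_{T,i})^{2/3}+C_{T,i}\big]\Big)
\]
against every comparator sequence with coordinate path-lengths $C_{T,i}$, on every compact convex set, and without smoothness. The method queries one gradient per round and knows neither the path-lengths nor the modulus of strong convexity. Its Euclidean version has dimension-free regret $O(\log T+T^{1/3}P_T^{2/3})$ for path-length $P_T$. This removes the polylogarithmic factor from the best known bounds and matches the lower bound up to a universal constant. For smooth losses the regret improves to $O(\log(2+V_T)+V_T^{1/3}P_T^{2/3}+P_T)$, where $V_T$ is the gradient variation.

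\section{Introduction}

In online convex optimization, a learner commits in round $t=1,\dots,T$ to a point $\bx_t$ of a convex set $\X\subset\R^p$, and then pays $f_t(\bx_t)$ for a convex loss $f_t$ chosen by an adversary. Static regret compares the total payment with that of the best fixed point. Its optimal order is $\sqrt T$ for convex losses and $\log T$ for strongly convex losses \cite{zinkevich,hak,abrt}.

A fixed point is a weak benchmark in a changing environment. The \emph{dynamic regret} \cite{zinkevich} against comparators $\bu_1,\dots,\bu_T\in\X$, and their \emph{path-length}, are
\[
\Reg(\bu_{1:T}):=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bu_t)\big),\qquad
P_T:=\sum_{t=2}^T\|\bu_t-\bu_{t-1}\|.
\]
One line of work takes $\bu_t$ to be the minimizer $\bx_t^*$ of $f_t$ over $\X$. We mark quantities computed along this sequence with a star. For strongly convex and smooth losses, gradient descent has regret $O(1+P_T^*)$ \cite{mokhtari}. With several gradients per round, $P_T^*$ can be replaced by the squared path-length when the gradients at the minimizers are small \cite{zhang17,zhao21}. These bounds say little about noisy losses, for which $P_T^*$ is typically linear in $T$ even though a slowly moving comparator does well.

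A second line of work allows arbitrary comparators. For convex losses the optimal rate is $\sqrt{T(1+P_T)}$ \cite{ader}. For strongly convex losses, Baby and Wang \cite{bw21,bw22} found the rate $T^{1/3}P_T^{2/3}$, up to powers of $p$ and $\log T$; see also \cite{mixability}. Two recent papers removed the dependence on $p$, by reductions to switching regret \cite{switching} and to interval regret \cite{interval}. Both keep a polylogarithmic factor. For $\lambda$-strongly convex losses with gradients bounded by $G$, Theorem 3 of \cite{switching} gives
\begin{equation}\label{eq:sota}
O\Big(\frac{G^2}{\lambda}\log T+\Big(\frac{G^4TP_T^2}{\lambda}\Big)^{1/3}\log^{4/3}T\Big).
\end{equation}

One may also measure how fast the losses change, through the gradient variation \cite{chiang}
\[
V_T:=\sum_{t=2}^T\max_{\bx\in\X}\|\nabla f_t(\bx)-\nabla f_{t-1}(\bx)\|^2 .
\]
For smooth convex losses, dynamic regret $O(\sqrt{(1+V_T+P_T)(1+P_T)})$ is attainable \cite{sword,yuzhao}. This bound gains nothing from curvature, and \eqref{eq:sota} gains nothing from a small $V_T$.

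Adaptive gradient methods \cite{duchi,adam,mukkamala} replace the horizon by the size of the observed gradients, one coordinate at a time. Nazari and Khorram \cite{nk} studied their dynamic regret under strong convexity and smoothness, and their main theorem is our starting point. To our knowledge, no earlier method combines the exponent $2/3$ on the path-length with a dependence on the observed gradients or on $V_T$. Table~\ref{tab} compares the results.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
Reference & Comparators & Losses & Regret bound\\
\midrule
\cite{mokhtari} & Minimizers & Strongly convex, smooth & $O(1+P_T^*)$\\
\cite{nk} & Minimizers & Strongly convex, smooth & $O(\sum_i\|g_{1:T,i}\|(1+C^*_{T,i}))$\\
\cite{bw22} & Arbitrary & Strongly convex & $\widetilde O(p+p^{1/3}T^{1/3}(\sum_iC_{T,i})^{2/3})$\\
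\cite{interval} & Arbitrary & Strongly convex & $\widetilde O(1+T^{1/3}P_T^{2/3})$\\
\cite{switching} & Arbitrary & Strongly convex & $O(\log T+T^{1/3}P_T^{2/3}\log^{4/3}T)$\\
\cite{sword,yuzhao} & Arbitrary & Convex, smooth & $O(\sqrt{(1+V_T+P_T)(1+P_T)})$\\
\midrule
Theorem~\ref{thm:main} & Arbitrary & Strongly convex & $O(\sum_i[\log(2+\|g_{1:T,i}\|)+(\|g_{1:T,i}\|C_{T,i})^{2/3}+C_{T,i}])$\\
Corollary~\ref{cor:minimax} & Arbitrary & Strongly convex & $O(\log T+T^{1/3}P_T^{2/3})$\\
Theorem~\ref{thm:smooth} & Arbitrary & Strongly convex, smooth & $O(\log(2+V_T)+V_T^{1/3}P_T^{2/3}+P_T)$\\
\bottomrule
\end{tabular}}
\caption{Dynamic regret bounds. The path-lengths $C_{T,i}$ are defined in \eqref{eq:measures}, and $\widetilde O$ hides powers of $\log T$.}
\label{tab}
\end{table}

\paragraph{Contributions.}
We introduce Dyadic Momentum \textsc{AdaGrad} (\DM) and prove three upper bounds for it. Theorem~\ref{thm:main} replaces the leading term $\|g_{1:T,i}\|C^*_{T,i}$ of \cite{nk} by its $2/3$ power, and the term $\|g_{1:T,i}\|$ by its logarithm. It holds for all comparators and needs no smoothness. Corollary~\ref{cor:minimax} removes the factor $\log^{4/3}T$ from \eqref{eq:sota}. Together with a standard lower bound, this determines the minimax dynamic regret up to a universal constant. Theorem~\ref{thm:smooth} replaces $T$ by the gradient variation when the losses are smooth. We also give an instance on which the method of \cite{nk} has regret $\Omega(\sqrt T)$ while ours has regret $O(1)$.

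The logarithm disappears because the learner pays only a constant for each interval of a partition adapted to the comparator. Two devices make this possible. Each base learner is the sum of a free component and a component confined to a small ball, and the second one absorbs the motion of the comparator within an interval. Each base learner also starts from an average of recent decisions, so that strong convexity pays for its initial error.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation and recalls the result of \cite{nk}. Section~\ref{sec:main} contains the algorithm and the main theorem. Section~\ref{sec:smooth} treats smooth losses, Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:concl} concludes. The lemmas are proved in the Appendix.

\section{Mathematical Preliminaries and Notations}\label{sec:prelim}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $\Pi_{\Z}$ is the Euclidean projection onto $\Z$, and $\sigma_\X(\bnu):=\max_{\bx\in\X}\ip{\bnu}{\bx}$. We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$. For an integer $n\ge1$, $d(n)$ is the largest $d$ such that $2^d$ divides $n$.

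We fix a partition of the $p$ coordinates into $q$ \emph{blocks}, and write $\bx_i$, $\bx_{t,i}$ and $\nabla_if$ for the $i$-th block of $\bx$, $\bx_t$ and $\nabla f$. The choice $q=p$ gives coordinate-wise bounds, and $q=1$ gives dimension-free Euclidean bounds. We set $\bg_t:=\nabla f_t(\bx_t)$ and $\|g_{1:T,i}\|^2:=\sum_{t=1}^T\|\bg_{t,i}\|^2$. Outside Section~\ref{sec:smooth}, $\nabla f_t$ may be a subgradient.

\subsection{Review of the M-\textsc{AdaGrad} Method}
Let $q=p$, $\beta\in[0,1)$ and $\bbm_0=\bv_0=0$. The method \MA{} of \cite{nk} computes
\[
\bbm_t=\beta\bbm_{t-1}+(1-\beta)\bg_t,\qquad \bv_t=\bv_{t-1}+\bg_t^2,
\]
with powers taken coordinate-wise. It obtains $\bx_{t+1}$ by projecting $\bx_t-\alpha\bv_t^{-1/2}\bbm_t$ onto $\X$ in the norm with weights $\bv_t^{1/2}$. Since $v_{T,i}^{1/2}=\|g_{1:T,i}\|$, the main theorem of \cite{nk}, for strongly convex and $L$-smooth losses and $\alpha\le1/L$, reads
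\begin{equation}\label{eq:nk}
\Reg(\bx^*_{1:T})=O\Big(\sum_{i=1}^p\|g_{1:T,i}\|\,(1+C^*_{T,i})\Big).
\end{equation}
That paper abbreviates the bound to $O(\sum_iC^*_{T,i})$. The factor $\|g_{1:T,i}\|$ can be of order $\sqrt T$, however, and Proposition~\ref{prop:sep} shows that \MA{} can incur regret of this order. We therefore compare with the full bound \eqref{eq:nk}.

\section{Dyadic Momentum \textsc{AdaGrad}}\label{sec:main}

We work under the following assumptions, with $\lambda,G,D>0$. For $q=p$, the last two are the $\ell_\infty$ assumptions of \cite{nk}.

\begin{assum}\label{as1}
For all $t$ and $\bx,\by\in\X$, $f_t(\by)\ge f_t(\bx)+\ip{\nabla f_t(\bx)}{\by-\bx}+\frac\lambda2\|\by-\bx\|^2$.
\end{assum}
\begin{assum}\label{as2}
For all $t$, all blocks $i$ and all $\bx\in\X$, $\|\nabla_if_t(\bx)\|\le G$.
\end{assum}
\begin{assum}\label{as3}
The set $\X$ is compact and convex, and $\|\bx_i-\by_i\|\le D$ for all blocks $i$ and $\bx,\by\in\X$.
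\end{assum}

\paragraph{Epochs.}
We use the momentum $\bbm_{t-1}$ as a forecast of $\bg_t$. The forecast error $\be_t:=\bg_t-\bbm_{t-1}$ satisfies $\|\be_{t,i}\|\le2G$. Each block $i$ divides the rounds into its own consecutive \emph{epochs}, numbered $1,2,\dots$. An epoch closes at the end of the first round in which the sum of $\|\be_{t,i}\|^2$ over that epoch reaches $4G^2$. This sum is therefore at least $4G^2$ for a closed epoch, and at most $8G^2$ for every epoch.

\paragraph{Experts.}
Fix $\bx^\circ\in\X$. Each block $i$ has its own experts $j=(\ell,k)$, with integers $0\le\ell,k\le\lceil\log_2T\rceil$. We omit the block index from their variables. Their parameters are
\begin{equation}\label{eq:param}
\gamma_j=\gamma_\ell:=\frac{2^{-\ell}}{12GD},\qquad
\eta_j:=\frac{2^{-k}}{4G^2\gamma_\ell},\qquad
\rho_j:=2^{\ell-k/2}D .
\end{equation}
Expert $j$ has a weight $w_j\ge0$ and a state $\bz_j$ in the product of balls
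\[
\Z_j:=\{(\ba,\bb):\ \|\ba-\bx_i^\circ\|\le D,\ \|\bb\|\le\rho_j\}.
\]
The state $(\ba,\bb)$ stands for the point $\ba+\bb$. For a vector $\bh$ of the size of the block, put
\begin{align}
\hat\bz_j(\bh)&=(\hat\ba,\hat\bb):=\Pi_{\Z_j}\big(\bz_j-\eta_j(\bh,\bh)\big),\qquad \by_j(\bh):=\hat\ba+\hat\bb,\nonumber\\
\phi_j(\bh)&:=\min_{(\ba,\bb)\in\Z_j}\Big\{\ip{\bh}{\ba+\bb}+\frac{\|(\ba,\bb)-\bz_j\|^2}{2\eta_j}\Big\}.\label{eq:phi}
\end{align}
The minimum in \eqref{eq:phi} is attained only at $\hat\bz_j(\bh)$. Define the real number $F_i(\bh)$ by
\begin{equation}\label{eq:F}
\sum_j\pi_j(\bh)=1,\qquad\text{where}\quad
\pi_j(\bh):=w_j\exp\big(-\gamma_j(\phi_j(\bh)+F_i(\bh))\big).
\end{equation}
Lemma~\ref{lem:decision} shows that $F_i$ is convex and that $-\nabla F_i$ is an average of the experts' proposals:
\begin{equation}\label{eq:gradF}
-\nabla F_i(\bh)=\frac{\sum_j\gamma_j\pi_j(\bh)\,\by_j(\bh)}{\sum_j\gamma_j\pi_j(\bh)} .
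\end{equation}

\begin{algorithm}[t]
\caption{Dyadic Momentum \textsc{AdaGrad} (\DM).}\label{alg}
\DontPrintSemicolon
\SetKwInput{Input}{input}
\Input{Point $\bx^\circ\in\X$, horizon $T$, bounds $G$ and $D$, decay parameter $\beta\in[0,1)$.}
Set $\bbm_0=0$. In each block set all states to $(\bx_i^\circ,0)$, set $w_{(\ell,0)}=\frac1{(\ell+1)(\ell+2)}$, and set the other weights to $0$.\;
\For{$t=1,\dots,T$}{
\emph{Restart.} In each block $i$ where $t$ is the first round of an epoch $n$, set, simultaneously for all $\ell$ and all $k\le d(n)$,
\[
w_{(\ell,k)}\leftarrow2^{k-d(n)-1}\sum_{k'\le d(n)}w_{(\ell,k')},\qquad \bz_{(\ell,k)}\leftarrow(\bar\ba_k,0).
\]
Here $\bar\ba_0=\bx_i^\circ$. For $k\ge1$, $\bar\ba_k$ is the average of $\bx_{s,i}$, with weights $\|\be_{s,i}\|^2$, over the rounds $s$ of the preceding $2^{k-1}$ epochs.\;
\emph{Decision.} Choose $\bnu_t\in\argmin_{\bnu\in\R^p}\big\{\sum_iF_i(\bbm_{t-1,i}+\bnu_i)+\sigma_\X(\bnu)\big\}$. Put $\bh_t=\bbm_{t-1}+\bnu_t$ and play $\bx_t$, where $\bx_{t,i}=-\nabla F_i(\bh_{t,i})$.\;
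Observe $\bg_t$. Set $\be_t=\bg_t-\bbm_{t-1}$ and $\bbm_t=\beta\bbm_{t-1}+(1-\beta)\bg_t$.\;
\emph{Update.} For each block $i$ and expert $j$, put $r_j=\ip{\be_{t,i}}{\bx_{t,i}-\by_j(\bh_{t,i})}$ and replace $w_j,\bz_j$ by
\[
w_j^+=\pi_j(\bh_{t,i})(1+\gamma_jr_j),\qquad
\bz_j^+=\Pi_{\Z_j}\big(\hat\bz_j(\bh_{t,i})-\eta_j(1-2\gamma_jr_j)(\be_{t,i},\be_{t,i})\big).
\]
}
\end{algorithm}

Algorithm~\ref{alg} states the method. It stores $O(p\log^2T)$ numbers. The decision step is a convex program, which takes the place of the weighted projection in \textsc{AdaGrad} and ensures $\bx_t\in\X$. As is customary for projections, we assume that it is solved exactly. For a box and $q=p$, it splits into scalar problems.

Several ingredients are borrowed. The quadratic surrogate, the grid of rates and the average \eqref{eq:gradF} follow \textsc{MetaGrad} \cite{metagrad}. The factor $1+\gamma_jr_j$ is the Prod update \cite{prod}, and the normalization \eqref{eq:F} is that of multi-scale experts \cite{bubeck}. Gradient forecasts come from optimistic methods \cite{chiang,rs}. Dyadic restarts appear in \cite{daniely}, and with a data-dependent clock in \cite{zlz}. The redistribution of weights is a form of tree weighting \cite{ctw,ptw}, and a tree is used in \cite{reset} to remove logarithms from switching regret for convex losses. Adding a small correction to a coarse predictor is in the spirit of chaining \cite{chaining}. Feasibility is enforced by projecting a mixture in \cite{mixability}.

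For a comparator sequence $\bu_{1:T}$ and a block $i$, define
\begin{equation}\label{eq:measures}
C_{T,i}:=\sum_{t=2}^T\|\bu_{t,i}-\bu_{t-1,i}\|,\qquad
E_{T,i}:=\sum_{t=1}^T\|\be_{t,i}\|^2,\qquad
\Lambda_{T,i}:=\log_2\Big(2+\frac{E_{T,i}}{G^2}\Big).
\end{equation}
When $q=1$ we have $C_{T,1}=P_T$. The core of the analysis is the following bound on the linearized regret.

\begin{lem}\label{lem:main}
Let Assumptions~\ref{as2} and~\ref{as3} hold. Then Algorithm~\ref{alg} is well defined and plays in $\X$. For all $\bu_1,\dots,\bu_T\in\X$ and all $0<\gamma\le1/(12GD)$,
\[
\sum_{t=1}^T\ip{\bg_t}{\bx_t-\bu_t}\le\sum_{i=1}^q\bigg[3\gamma\sum_{t=1}^T\|\be_{t,i}\|^2\|\bx_{t,i}-\bu_{t,i}\|^2
+\frac{25\Lambda_{T,i}}{\gamma}+530\Big(\frac{E_{T,i}C_{T,i}^2}{\gamma}\Big)^{1/3}+GC_{T,i}\bigg].
\]
\end{lem}

\begin{rem}
The lemma holds for all admissible $\gamma$ at once. We may therefore choose $\gamma$ in the analysis, and the algorithm does not need $\lambda$.
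\end{rem}

Strong convexity cancels the first term in the bracket, which gives our main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as3} hold and put $\Gamma:=G^2/\lambda+GD$. For all $\bu_1,\dots,\bu_T\in\X$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Reg(\bu_{1:T})\le\sum_{i=1}^q\Big[1200\,\Gamma\Lambda_{T,i}+2000\big(\Gamma E_{T,i}C_{T,i}^2\big)^{1/3}+GC_{T,i}\Big]-\frac\lambda4\sum_{t=1}^T\|\bx_t-\bu_t\|^2 .
\end{equation}
In particular, uniformly in $\beta\in[0,1)$,
\begin{equation}\label{eq:ada}
\Reg(\bu_{1:T})\lesssim\sum_{i=1}^q\Big[\Gamma\ln\Big(2+\frac{\|g_{1:T,i}\|}{G}\Big)+\Gamma^{1/3}\big(\|g_{1:T,i}\|\,C_{T,i}\big)^{2/3}+GC_{T,i}\Big].
\end{equation}
\end{thm}

\begin{proof}
By Assumption~\ref{as1},
\[
\Reg(\bu_{1:T})\le\sum_{t=1}^T\ip{\bg_t}{\bx_t-\bu_t}-\frac\lambda2\sum_{t=1}^T\|\bx_t-\bu_t\|^2 .
\]
Apply Lemma~\ref{lem:main} with $\gamma=1/(48\Gamma)$. Then $3\gamma\|\be_{t,i}\|^2\le12\gamma G^2\le\lambda/4$. Since $25\cdot48=1200$ and $530\cdot48^{1/3}<2000$, we obtain \eqref{eq:main}. Lemma~\ref{lem:momentum} gives $E_{T,i}\le4\|g_{1:T,i}\|^2$, and \eqref{eq:ada} follows.
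\end{proof}

\begin{cor}\label{cor:minimax}
Under Assumptions~\ref{as1}--\ref{as3}, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:worst}
\Reg(\bu_{1:T})\lesssim\sum_{i=1}^q\Big[\Gamma\ln(1+T)+\big(\Gamma G^2TC_{T,i}^2\big)^{1/3}\Big].
\end{equation}
If $q=1$ and $D$ is the diameter of $\X$, then, in every dimension,
\begin{equation}\label{eq:minimax}
\Reg(\bu_{1:T})\lesssim\frac{G^2}{\lambda}\ln(1+T)+\Big(\frac{G^4TP_T^2}{\lambda}\Big)^{1/3}.
\end{equation}
\end{cor}

\begin{proof}
We have $E_{T,i}\le4G^2T$. Also $C_{T,i}\le DT$, so $GC_{T,i}\le(G^3DTC_{T,i}^2)^{1/3}\le(\Gamma G^2TC_{T,i}^2)^{1/3}$. This proves \eqref{eq:worst}. For $q=1$ and $\bx,\by\in\X$,
\[
\lambda\|\bx-\by\|^2\le\ip{\nabla f_1(\bx)-\nabla f_1(\by)}{\bx-\by}\le2G\|\bx-\by\|.
\]
Hence $\lambda D\le2G$ and $\Gamma\le3G^2/\lambda$, which gives \eqref{eq:minimax}.
\end{proof}

\begin{rem}
Take $q=p$ and $\bu_t=\bx_t^*$, and regard $\lambda,G,D$ as constants. As a function of $\|g_{1:T,i}\|\ge G$, the $i$-th term of \eqref{eq:ada} is smaller than that of \eqref{eq:nk} by a factor of order at least $\|g_{1:T,i}\|^{1/3}$, whatever the path-length. The benefit of sparse gradients is kept: a coordinate with $T_i$ nonzero gradients contributes $O(\log(2+T_i)+T_i^{1/3}C_{T,i}^{2/3}+C_{T,i})$.
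\end{rem}

\begin{rem}
The proofs in \cite{nk} use strong convexity in the time-varying norm with weights $\bv_t^{1/2}$, that is, with the curvature term $\frac\lambda2\sum_iv_{t,i}^{1/2}(x_{t,i}-u_{t,i})^2$. Under that hypothesis \eqref{eq:ada} holds with $\Gamma=G/\lambda+GD$. Indeed, $|e_{t,i}|\le2\min\{G,v_{t,i}^{1/2}\}$, so $\gamma=1/(48\Gamma)$ gives $3\gamma e_{t,i}^2\le\frac\lambda4v_{t,i}^{1/2}$, and the same proof applies.
\end{rem}

\section{Dyadic Momentum \textsc{AdaGrad} for Smooth Losses}\label{sec:smooth}

For smooth losses, the negative term in \eqref{eq:main} lets us replace the learner's gradients by those at the comparator. For static regret, this way of splitting the gradients is used in \cite{yan}. The algorithm is unchanged and does not need the smoothness constant.

\begin{assum}\label{as4}
There is $L\ge\lambda$ such that $\|\nabla f_t(\bx)-\nabla f_t(\by)\|\le L\|\bx-\by\|$ for all $t$ and $\bx,\by\in\X$.
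\end{assum}

With the convention $\nabla f_0(\bu_0):=0$, define
\[
U_{T,i}:=\min\Big\{\sum_{t=1}^T\|\nabla_if_t(\bu_t)\|^2,\ \frac1{(1-\beta)^2}\sum_{t=1}^T\|\nabla_if_t(\bu_t)-\nabla_if_{t-1}(\bu_{t-1})\|^2\Big\}.
\]
Put $\kappa:=(L/\lambda)\sqrt{1+\lambda D/G}$. Then $\kappa\ge1$ and $\kappa^2=L^2\Gamma/(\lambda G^2)$.

\begin{thm}\label{thm:smooth}
Let Assumptions~\ref{as1}--\ref{as3} and~\ref{as4} hold. For all $\bu_1,\dots,\bu_T\in\X$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:smooth}
\Reg(\bu_{1:T})\lesssim\sum_{i=1}^q\Big[\Gamma\ln\Big(1+\kappa+\frac{U_{T,i}}{G^2}\Big)+\big(\Gamma U_{T,i}C_{T,i}^2\big)^{1/3}+\kappa GC_{T,i}\Big].
\end{equation}
If $q=1$ and $D$ is the diameter of $\X$, then, with $c_\beta$ depending only on $\beta$,
\begin{equation}\label{eq:gv}
\Reg(\bu_{1:T})\le c_\beta\Big[\frac{G^2}\lambda\ln\Big(1+\frac L\lambda+\frac{V_T}{G^2}\Big)+\Big(\frac{G^2V_TP_T^2}{\lambda}\Big)^{1/3}+\frac L\lambda GP_T\Big].
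\end{equation}
\end{thm}

\begin{proof}
Let $Y_i:=\sum_t\|\bg_{t,i}-\nabla_if_t(\bu_t)\|^2$. The error sequence is a linear function of the gradient sequence. Write $\bg_t=\nabla f_t(\bu_t)+(\bg_t-\nabla f_t(\bu_t))$ and apply Lemma~\ref{lem:momentum} to each part. This gives
\[
E_{T,i}\le\big(2U_{T,i}^{1/2}+2Y_i^{1/2}\big)^2\le8U_{T,i}+8Y_i .
\]
Put $B:=\lambda/(8L^2)=\Gamma/(8\kappa^2G^2)$. Assumption~\ref{as4} gives $\frac\lambda4\sum_t\|\bx_t-\bu_t\|^2\ge2B\sum_iY_i$. By \eqref{eq:main}, there is a universal $c$ such that the regret is at most the sum over $i$ of
\begin{align*}
&c\Gamma\ln\Big(2+\frac{U_{T,i}}{G^2}\Big)+c\big(\Gamma U_{T,i}C_{T,i}^2\big)^{1/3}+GC_{T,i}\\
&\qquad+\Big[c\Gamma\ln\Big(1+\frac{Y_i}{G^2}\Big)-BY_i\Big]+\Big[c\big(\Gamma C_{T,i}^2\big)^{1/3}Y_i^{1/3}-BY_i\Big].
\end{align*}
For $A>0$ and $Y\ge0$ we have
\[
A\ln\Big(1+\frac Y{G^2}\Big)-BY\le A\ln\Big(1+\frac A{BG^2}\Big),\qquad AY^{1/3}-BY\le A^{3/2}B^{-1/2}.
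\]
The first inequality follows from $1+Y/G^2\le(1+A/(BG^2))(1+BY/A)$. The second holds because its left side is positive only when $Y<(A/B)^{3/2}$. The two brackets are thus at most $c\Gamma\ln(1+8c\kappa^2)$ and $\sqrt8\,c^{3/2}\kappa GC_{T,i}$, which proves \eqref{eq:smooth}.

Now let $q=1$ and let $D$ be the diameter. Then $\lambda D\le2G$, $\Gamma\le3G^2/\lambda$ and $\kappa\le\sqrt3L/\lambda$. Inserting $\nabla f_{t-1}(\bu_t)$ into each difference gives
\[
(1-\beta)^2U_{T,1}\le G^2+2V_T+2L^2DP_T .
\]
Substitute this into \eqref{eq:smooth}, and use the subadditivity of $s^{1/3}$ and $\ln(1+s)$. Since $\Gamma L^2D\le2\kappa^2G^3$, the additional terms satisfy
\begin{gather*}
(\Gamma G^2P_T^2)^{1/3}\le\Gamma+GP_T,\qquad (\Gamma L^2DP_T^3)^{1/3}\le2\kappa GP_T,\\
\Gamma\ln\Big(1+\frac{L^2DP_T}{G^2}\Big)\le\Gamma\ln\Big(1+\frac{2\kappa^2GP_T}{\Gamma}\Big)\le\Gamma\ln(2\kappa^2)+GP_T .
\end{gather*}
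This yields \eqref{eq:gv}.
\end{proof}

\begin{rem}
Regard $\lambda,L,G,\beta$ as constants. Since $V_T^{1/3}P_T^{2/3}\le\sqrt{V_TP_T}+P_T$, the bound \eqref{eq:gv} is never of larger order than that of \cite{sword,yuzhao}. It can be polynomially smaller than both that bound and \eqref{eq:sota}. For $V_T=\sqrt T$ and $P_T=1$ it is $O(T^{1/6})$, while the better of those two is $O(T^{1/4})$.
\end{rem}

\begin{rem}
If the minimizers lie in the interior of $\X$, then $U_{T,i}=0$ along them. In that case \eqref{eq:smooth} gives $O(q+\sum_iC^*_{T,i})$, with no dependence on $T$. We do not claim that Algorithm~\ref{alg} alone recovers the bounds of \cite{mokhtari,zhang17,zhao21} for boundary minimizers or for the squared path-length. They can be added in a standard way, at the price of further queries. The losses are $\lambda/(qG^2)$-exp-concave, so the exponentially weighted average of two learners pays at most $(qG^2/\lambda)\ln2$ more than the better one \cite[Section 3.3]{cbl}.
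\end{rem}

\section{Lower Bounds}\label{sec:lower}

We first show that Corollary~\ref{cor:minimax} is sharp. The rates $\log T$ and $T^{1/3}P_T^{2/3}$ are known lower bounds \cite{abrt,bw19,bw21}. We include the standard argument in order to match the dependence on $G$, on $\lambda$ and on each block.

\begin{lem}\label{lem:prior}
Let $\theta_1,\dots,\theta_T\in[-1,1]$ be random. Given these, let $\epsilon_1,\dots,\epsilon_T\in\{-1,1\}$ be independent with means $\theta_t$. Let $\mathcal R$ be the infimum of $\sum_t\E(\hat\theta_t-\theta_t)^2$ over forecasts $\hat\theta_t$ that depend only on $\epsilon_1,\dots,\epsilon_{t-1}$ and on independent randomness.
\begin{enumerate}
\item[(a)] There is a law on constant sequences for which $\mathcal R\ge\frac13\ln(1+T)$.
\item[(b)] For $0\le A\le2T$, there is a law on sequences with $\sum_{t\ge2}|\theta_t-\theta_{t-1}|\le A$ for which $\mathcal R\ge\frac1{16}(TA^2)^{1/3}$.
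\end{enumerate}
\end{lem}

\begin{thm}\label{thm:lower}
Let $D=G/\lambda$ and $\X=\{\bx:\|\bx_i\|\le D/2\text{ for all }i\}$, and let $c_1,\dots,c_q\in[0,DT]$. For every learner, possibly randomized, there are losses satisfying Assumptions~\ref{as1}, \ref{as2} and~\ref{as4} with $L=\lambda$, and comparators with $C_{T,i}\le c_i$, such that
\[
\E\,\Reg(\bu_{1:T})\ge\frac1{200}\sum_{i=1}^q\Big[\frac{G^2}\lambda\ln(1+T)+\Big(\frac{G^4Tc_i^2}{\lambda}\Big)^{1/3}\Big].
\]
\end{thm}

\begin{proof}
Put $R=D/2$ and choose a unit vector $\mathbf n_i$ in each block. Independently for each block, draw $(\theta_{t,i},\epsilon_{t,i})_{t\le T}$ from part (a) of Lemma~\ref{lem:prior}, or from part (b) with $A=c_i/R$. Set
\[
f_t(\bx)=\frac\lambda2\sum_i\|\bx_i-R\epsilon_{t,i}\mathbf n_i\|^2,\qquad \bu_{t,i}=R\theta_{t,i}\mathbf n_i .
\]
The assumptions and the path-length constraints hold. Given all the $\theta$'s, the signs of round $t$ are independent of $\bx_t$. Hence
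\[
\E[f_t(\bx_t)-f_t(\bu_t)]=\frac\lambda2\E\|\bx_t-\bu_t\|^2\ge\frac{\lambda R^2}2\sum_i\E\big(\ip{\bx_{t,i}}{\mathbf n_i}/R-\theta_{t,i}\big)^2 .
\]
Block $i$ thus contributes at least $\frac{G^2}{24\lambda}\ln(1+T)$ under (a), and at least $\frac1{81}(G^4Tc_i^2/\lambda)^{1/3}$ under (b). In each block we use the law with the larger bound, which is at least half the sum of the two. Some realization of the losses and comparators has expected regret at least as large as the average.
\end{proof}

On this domain $\Gamma=2G^2/\lambda$, so \eqref{eq:worst} and \eqref{eq:minimax} are tight up to universal constants. For $q=1$ we may also stop the construction after $n\le T$ rounds, keep the comparator at $\bu_n$, and repeat the loss $\frac\lambda2\|\bx-\bu_n\|^2$. The regret does not decrease, and $V_T\le nG^2$. The dependence on $V_T$ in \eqref{eq:gv} is therefore optimal too.

The next example shows that our bounds cannot be obtained by a better analysis of \MA.

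\begin{prop}\label{prop:sep}
Let $\X=[0,1]$ and $T=2n$. Let $f_t(x)=\frac12(x+1)^2$ for $t\le n$ and $f_t(x)=\frac12(x-1)^2$ for $t>n$, so that $P_T^*=1$. For $x_1=0$, any $0<\alpha\le1/L=1$ and any $\beta\in[0,1)$, \MA{} has $\Reg(x^*_{1:T})\ge\sqrt n/16$. The regret of Algorithm~\ref{alg}, with $G=2$ and $D=1$, is bounded by a constant depending only on $\beta$.
\end{prop}

\begin{proof}
In the first $n$ rounds \MA{} stays at $0$ and observes $g_t=1$. Hence $x_{n+1}=0$ and $v_n=n$. Afterwards $|m_t|\le1$, so each step has length at most $n^{-1/2}$. Thus $x_{n+1+s}\le1/2$ for $0\le s\le\lfloor\sqrt n/2\rfloor$. Each of these rounds has regret at least $1/8$, and no round has negative regret. The second claim follows from \eqref{eq:gv}, since $V_T=4$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $\lambda$-strongly convex losses with gradients bounded by $G$, and a path-length budget $P_T\le GT/\lambda$, the minimax dynamic regret in the worst case over domains is
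\[
\Theta\Big(\frac{G^2}{\lambda}\ln(1+T)+\Big(\frac{G^4TP_T^2}{\lambda}\Big)^{1/3}\Big).
\]
\DM{} attains this rate without knowing $\lambda$ or $P_T$. It also adapts to the gradients of each block and, for smooth losses, to the gradient variation. Our results are theoretical: the constants are not optimized, and each round requires a convex program. We leave open whether the factor $L/\lambda$ in the last term of \eqref{eq:gv} can be reduced, and whether the logarithm can also be removed for exp-concave losses.

\newpage
\begin{center}{\Large\textsc{Appendix}}\end{center}

\subsection*{Details of Section~\ref{sec:main}}

\begin{lem}\label{lem:momentum}
Let $\bg_1,\dots,\bg_T$ be any vectors, let $\bg_0=\bbm_0=0$, and define $\bbm_t$ and $\be_t$ as in Algorithm~\ref{alg}. Then
\[
\sum_{t=1}^T\|\be_t\|^2\le\min\Big\{4\sum_{t=1}^T\|\bg_t\|^2,\ \frac1{(1-\beta)^2}\sum_{t=1}^T\|\bg_t-\bg_{t-1}\|^2\Big\}.
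\]
\end{lem}

\begin{proof}
We have $\be_t=\bg_t-(1-\beta)\sum_{s<t}\beta^{t-1-s}\bg_s$. Also $\bbm_t=\bg_t-\beta\be_t$, which gives $\be_t=\sum_{s=1}^t\beta^{t-s}(\bg_s-\bg_{s-1})$. These are convolutions with kernels of $\ell_1$-norm at most $2$ and $1/(1-\beta)$. Young's convolution inequality gives both bounds.
\end{proof}

\begin{lem}\label{lem:decision}
Throughout Algorithm~\ref{alg}, every state lies in its set $\Z_j$, and the weights of each block are nonnegative with sum in $(0,1]$. In each round, $F_i$ is convex and satisfies \eqref{eq:gradF}, the minimizer $\bnu_t$ exists, and
\begin{enumerate}
\item[(i)] $\bx_t\in\X$, and $\ip{\bnu_t}{\bx_t-\bu}\ge0$ for all $\bu\in\X$;
\item[(ii)] $F_i(\bh_{t,i})+\ip{\bh_{t,i}}{\bx_{t,i}}\le0$ for every block;
\item[(iii)] $|\gamma_jr_j|\le1/2$ for every expert.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on the rounds. The claim about states and weights holds initially. A restart preserves it, because $\sum_{k\le d}2^{k-d-1}<1$ and $\bar\ba_k$ is the $i$-th block of a point of $\X$. The average $\bar\ba_k$ is well defined because $n\ge2^k$ and closed epochs have positive total weight.

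The function $\phi_j$ is a minimum of affine functions of $\bh$ over a compact set, and the minimizer is unique and continuous in $\bh$. By Danskin's theorem, $\phi_j$ is concave and continuously differentiable, with $\nabla\phi_j=\by_j$. Therefore
\[
\Psi(\bh,s):=\sum_jw_j\exp\big(-\gamma_j(\phi_j(\bh)+s)\big)
\]
is jointly convex and continuously differentiable. In $s$ it decreases from $\infty$ to $0$ with a negative derivative. So \eqref{eq:F} defines $F_i$ uniquely, and the epigraph $\{\Psi\le1\}$ of $F_i$ is convex. Implicit differentiation gives \eqref{eq:gradF}.

Next, pick in each block an expert $j$ with $w_j>0$. From $\pi_j\le1$ we get $F_i(\bh)\ge-\phi_j(\bh)+\gamma_j^{-1}\ln w_j$. Testing \eqref{eq:phi} at $(\bx_i^\circ,-\rho_j\bh/\|\bh\|)$ then gives
\[
F_i(\bh)\ge-\ip{\bh}{\bx_i^\circ}+\rho_j\|\bh\|-c,
\]
with $c$ independent of $\bh$. Since $\sigma_\X(\bnu)\ge\ip{\bnu}{\bx^\circ}$, the objective of the decision step tends to infinity with $\|\bnu\|$. It is continuous, so it has a minimizer.

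The optimality condition is $\bx_t\in\partial\sigma_\X(\bnu_t)$. This says that $\bx_t$ lies in $\X$ and maximizes $\ip{\bnu_t}{\cdot}$ over $\X$, which is (i). Since $\phi_j(0)=0$ and $\sum_jw_j\le1$, we have $F_i(0)\le0$. Convexity gives $F_i(0)\ge F_i(\bh_{t,i})+\ip{\bx_{t,i}}{\bh_{t,i}}$, which proves (ii). Further, $\|\bx_{t,i}-\by_j(\bh_{t,i})\|\le2D+\rho_j\le3\cdot2^\ell D$ and $\|\be_{t,i}\|\le2G$, so (iii) follows from \eqref{eq:param}.

By (iii), the updated weights are nonnegative. By \eqref{eq:gradF}, $\sum_j\gamma_j\pi_j(\bh_{t,i})r_j=0$, so they sum to $1$. The updated states lie in $\Z_j$ by construction.
\end{proof}

\begin{lem}\label{lem:step}
Fix a round $t$, a block $i$, and an expert $j$ with $w_j>0$ after the restart step. Let $\tilde\bu=(\ba,\bb)\in\Z_j$ and $\bu=\ba+\bb$. Then
\begin{align*}
\ip{\bg_{t,i}+\bnu_{t,i}}{\bx_{t,i}-\bu}\le{}&\gamma_j\|\be_{t,i}\|^2\|\bx_{t,i}-\bu\|^2+\frac1{\gamma_j}\ln\frac{w_j^+}{w_j}\\
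&+\frac{\|\bz_j-\tilde\bu\|^2-\|\bz_j^+-\tilde\bu\|^2}{2\eta_j}+4\eta_j\|\be_{t,i}\|^2 .
\end{align*}
\end{lem}

\begin{proof}
We drop the indices $t,i,j$ and the argument $\bh=\bh_{t,i}$. Since $\bg+\bnu=\bh+\be$, we can treat $\bh$ and $\be$ separately.

By \eqref{eq:F} and Lemma~\ref{lem:decision}(ii), $\gamma^{-1}\ln(\pi/w)=-\phi-F\ge\ip{\bh}{\bx}-\phi$. The objective in \eqref{eq:phi} is $\eta^{-1}$-strongly convex, so
\[
\phi+\frac{\|\hat\bz-\tilde\bu\|^2}{2\eta}\le\ip{\bh}{\bu}+\frac{\|\bz-\tilde\bu\|^2}{2\eta}.
\]
Together these give
\begin{equation}\label{eq:hpart}
\ip{\bh}{\bx-\bu}\le\frac1\gamma\ln\frac\pi w+\frac{\|\bz-\tilde\bu\|^2-\|\hat\bz-\tilde\bu\|^2}{2\eta}.
\end{equation}

Put $s=\ip{\be}{\bx-\bu}$ and $\bm\xi=(1-2\gamma r)(\be,\be)$. Note that $s-r=\ip{(\be,\be)}{\hat\bz-\tilde\bu}$. The concavity of $s\mapsto s-\gamma s^2$ therefore gives
\[
s-\gamma s^2\le r-\gamma r^2+\ip{\bm\xi}{\hat\bz-\tilde\bu}.
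\]
We have $|\gamma r|\le1/2$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Hence $r-\gamma r^2\le\gamma^{-1}\ln(w^+/\pi)$. Moreover $\|\bm\xi\|^2\le8\|\be\|^2$, and the projection gives $\|\bz^+-\tilde\bu\|^2\le\|\hat\bz-\eta\bm\xi-\tilde\bu\|^2$. Expanding the last square, we obtain
\begin{equation}\label{eq:epart}
s\le\gamma s^2+\frac1\gamma\ln\frac{w^+}\pi+\frac{\|\hat\bz-\tilde\bu\|^2-\|\bz^+-\tilde\bu\|^2}{2\eta}+4\eta\|\be\|^2 .
\end{equation}
Add \eqref{eq:hpart} and \eqref{eq:epart}, and use $s^2\le\|\be\|^2\|\bx-\bu\|^2$.
\end{proof}

We now construct a partition adapted to the comparator, in the manner of Birman and Solomyak \cite{bs}. It is used only in the analysis. Fix a block $i$, an index $\ell$ and a comparator sequence. Write $C=C_{T,i}$ and $\rho_k=\rho_{(\ell,k)}$. Let $N\le T$ be the number of the epoch that contains round $T$.

For an interval $I$ of integers, let $\tau(I)$ be the set of rounds $t\le T$ whose epoch lies in $I$, and put
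\[
C(I):=\sum_{t:\ t-1,\,t\in\tau(I)}\|\bu_{t,i}-\bu_{t-1,i}\| .
\]
A \emph{dyadic interval} of level $k$ is an interval $I=[n,n+2^k)$ in which $n\le N$ is a positive multiple of $2^k$. We write $n_I=n$ and $k_I=k$. Any two dyadic intervals are nested or disjoint. They form a forest in which each node has at most two children, and the roots are the intervals $[2^k,2^{k+1})$ with $2^k\le N$. Define
\[
\hat I:=[n-2^k,n+2^k),\qquad I^-:=[n-2^{k-1},n)\quad(k\ge1),
\]
and $I^-:=\emptyset$ for $k=0$. Call $I$ \emph{calm} if $k=0$ or $C(\hat I)\le\rho_k$, and \emph{rough} otherwise. Let $\mathcal P$ be the set of maximal calm intervals, and let $M$ be the number of rough intervals.

\begin{lem}\label{lem:partition}
The sets $\tau(I)$, $I\in\mathcal P$, partition the rounds. Moreover:
\begin{enumerate}
\item[(i)] the sets $I^-$, $I\in\mathcal P$, are pairwise disjoint;
\item[(ii)] $|\mathcal P|\le\log_2(2N)+M$ and $\sum_{I\in\mathcal P}(d(n_I)-k_I)\le M$;
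\item[(iii)] $M\le38\,(\gamma_\ell^2E_{T,i}C^2)^{1/3}$.
\end{enumerate}
\end{lem}

\begin{proof}
Each epoch $n\le N$ forms a calm interval of level $0$, so it lies in exactly one member of $\mathcal P$.

(i) Let $I\in\mathcal P$ have level $k\ge1$. Then $J=I^-$ is dyadic of level $k-1$, and $\hat J\subset\hat I$. Hence $C(\hat J)\le\rho_k\le\rho_{k-1}$, and $J$ is calm. It is therefore contained in the member of $\mathcal P$ that contains epoch $n_I-1$, which is the predecessor of $I$. Different members have different predecessors.

(ii) If $J\subset I$ are dyadic, then $\hat J\subset\hat I$ and $\rho_{k_J}\ge\rho_{k_I}$. So dyadic subintervals of calm intervals are calm. Consequently every rough interval, and every member of $\mathcal P$, is a root or a child of a rough interval. There are at most $\log_2(2N)$ roots, so $|\mathcal P|+M\le\log_2(2N)+2M$. Next, for $I\in\mathcal P$, the intervals $[n_I,n_I+2^{k})$ with $k_I<k\le d(n_I)$ are dyadic, and they are rough by maximality. Different $I$ give different left endpoints, so the total number of these intervals is at most $M$.

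(iii) If $N=1$ or $C=0$, then $M=0$. Otherwise, the first $N-1\ge N/2$ epochs are closed, so $N\le E_{T,i}/(2G^2)$. There are at most $N2^{-k}$ dyadic intervals of level $k$. Each epoch lies in $\hat I$ for at most two of them, so at most $2C/\rho_k$ of them are rough. Thus
\[
M\le\sum_{k\ge1}\min\big\{N2^{-k},\ (2C/\rho_0)2^{k/2}\big\}.
\]
The two expressions agree at one real value of $k$, where both equal $\mu=(4NC^2/\rho_0^2)^{1/3}$. Summing a geometric series on each side of that value gives
\[
M\le\Big(2+\frac1{1-2^{-1/2}}\Big)\mu\le9\,(NC^2/\rho_0^2)^{1/3}.
\]
Finally, $\rho_0=1/(12G\gamma_\ell)$ gives $N/\rho_0^2\le72\gamma_\ell^2E_{T,i}$, and $9\cdot72^{1/3}<38$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:main}}

\begin{proof}
By Lemma~\ref{lem:decision}, the algorithm is well defined and plays in $\X$, and
\[
\sum_{t=1}^T\ip{\bg_t}{\bx_t-\bu_t}\le\sum_{i=1}^qQ_i,\qquad Q_i:=\sum_{t=1}^T\ip{\bg_{t,i}+\bnu_{t,i}}{\bx_{t,i}-\bu_{t,i}} .
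\]
We fix a block, drop its index, and write $C,E,\Lambda$ for the quantities in \eqref{eq:measures}. Put
\[
W(I):=\sum_{t\in\tau(I)}\|\be_t\|^2\|\bx_t-\bu_t\|^2,\qquad W:=W([1,N]).
\]
Since $N\le1+E/(4G^2)$, we have $\log_2(2N)\le\Lambda$. We fix $\ell$ for now and use the partition $\mathcal P$ of Lemma~\ref{lem:partition}. Writing $\eta_k=\eta_{(\ell,k)}$, we get from \eqref{eq:param}
\begin{equation}\label{eq:ident}
\frac{\rho_k^2}{\eta_k}=\frac1{36\gamma_\ell},\qquad \frac{2\rho_0}{\eta_0}=\frac{2G}3 .
\end{equation}

\emph{Step 1: one interval.}
Let $I\in\mathcal P$ have level $k$, let $s$ be its first round, and follow expert $j=(\ell,k)$. This expert is restarted in round $s$, because $k\le d(n_I)$. It is not restarted again during $I$, because $d(n)<k$ for all other $n\in I$. Let $w^{\rm in}_I$ be its weight after the restart in round $s$, and let $w_I^{\rm out}$ be its weight after the last update in $\tau(I)$.

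If $I'\in\mathcal P$ immediately precedes $I$, then $2^{k_{I'}}$ divides $n_I$. The restart rule therefore gives
\begin{equation}\label{eq:transfer}
w_I^{\rm in}\ge2^{k_I-d(n_I)-1}w_{I'}^{\rm out}.
\end{equation}
For the first interval, the same holds with $w_{I'}^{\rm out}$ replaced by $1/((\ell+1)(\ell+2))$. Updates keep positive weights positive, so all the weights we follow are positive.

For $t\in\tau(I)$ take $\tilde\bu_t=(\bu_s,\bu_t-\bu_s)$. This point lies in $\Z_j$. Indeed, $\|\bu_t-\bu_s\|\le C(\hat I)\le\rho_k$ if $k\ge1$, and $\|\bu_t-\bu_s\|\le D\le\rho_0$ if $k=0$. Let $\bz_t$ be the state of the expert when decision $t$ is made. Summing Lemma~\ref{lem:step} over $\tau(I)$ gives
\begin{align*}
\sum_{t\in\tau(I)}\ip{\bg_t+\bnu_t}{\bx_t-\bu_t}\le{}&\gamma_\ell W(I)+\frac1{\gamma_\ell}\ln\frac{w_I^{\rm out}}{w_I^{\rm in}}+4\eta_k\sum_{t\in\tau(I)}\|\be_t\|^2\\
&+\sum_{t\in\tau(I),\,t>s}\frac{\|\bz_t-\tilde\bu_t\|^2-\|\bz_t-\tilde\bu_{t-1}\|^2}{2\eta_k}+\frac{\|\bar\ba_k-\bu_s\|^2}{2\eta_k}.
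\end{align*}
We bound the last three terms in turn.
\begin{itemize}
\item \emph{Gradient term.} The interval has at most $2^k$ epochs, so this term is at most $4\eta_k\cdot8G^22^k=8/\gamma_\ell$.

\item \emph{Motion of the comparator.} The points $\tilde\bu_t$ and $\tilde\bu_{t-1}$ differ only in their second components. Those components, and the second component of $\bz_t$, have norm at most $\rho_k$. Each numerator is therefore at most $4\rho_k\|\bu_t-\bu_{t-1}\|$, and the sum is at most $2\rho_kC(I)/\eta_k$. By \eqref{eq:ident}, this is at most $1/(18\gamma_\ell)$ if $k\ge1$, and at most $GC(I)$ if $k=0$.

\item \emph{Initial error.} If $k=0$, this term is at most $\rho_0^2/(2\eta_0)=1/(72\gamma_\ell)$. If $k\ge1$, the epochs in $I^-$ are closed, so the weights that define $\bar\ba_k$ sum to at least $4G^22^{k-1}=1/(2\gamma_\ell\eta_k)$. For $t\in\tau(I^-)$, calmness gives $\|\bu_t-\bu_s\|\le\rho_k$, and so $\|\bx_t-\bu_s\|^2\le2\|\bx_t-\bu_t\|^2+2\rho_k^2$. By Jensen's inequality,
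\[
\frac{\|\bar\ba_k-\bu_s\|^2}{2\eta_k}\le\frac{4\gamma_\ell\eta_kW(I^-)+2\rho_k^2}{2\eta_k}=2\gamma_\ell W(I^-)+\frac1{36\gamma_\ell}.
\]
\end{itemize}
In all cases,
\begin{equation}\label{eq:leaf}
\sum_{t\in\tau(I)}\ip{\bg_t+\bnu_t}{\bx_t-\bu_t}\le\gamma_\ell W(I)+2\gamma_\ell W(I^-)+GC(I)+\frac1{\gamma_\ell}\Big(9+\ln\frac{w_I^{\rm out}}{w_I^{\rm in}}\Big).
\end{equation}

\emph{Step 2: summing over the partition.}
All weights are at most $1$. Hence \eqref{eq:transfer} and Lemma~\ref{lem:partition}(ii) give
\[
\sum_{I\in\mathcal P}\ln\frac{w_I^{\rm out}}{w_I^{\rm in}}\le2\ln(\ell+2)+(|\mathcal P|+M)\ln2,\qquad |\mathcal P|\le\Lambda+M .
\]
Lemma~\ref{lem:partition}(i) gives $\sum_{I\in\mathcal P}W(I^-)\le W$. Summing \eqref{eq:leaf} and then using Lemma~\ref{lem:partition}(iii), we find
\begin{align}
Q&\le3\gamma_\ell W+GC+\frac{2\ln(\ell+2)+10\Lambda+11M}{\gamma_\ell}\nonumber\\
&\le3\gamma_\ell W+GC+\frac{2\ln(\ell+2)+10\Lambda}{\gamma_\ell}+418\Big(\frac{EC^2}{\gamma_\ell}\Big)^{1/3}.\label{eq:grid}
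\end{align}

\emph{Step 3: choosing $\ell$.}
Given $0<\gamma\le\gamma_0$, let $\ell\ge0$ be the smallest integer such that $\gamma_\ell\le\gamma$ or $2^\ell\ge N$. Then $\ell\le\lceil\log_2N\rceil$, so $\ell$ is in the grid and $\ell\le\Lambda$. As $\Lambda\ge1$, we get $2\ln(\ell+2)\le2.2\Lambda$. Minimality gives $\gamma_\ell\ge\gamma/2$.

If $\gamma_\ell\le\gamma$, then $3\gamma_\ell W\le3\gamma W$. Otherwise $2^\ell\ge N$, and $W\le8G^2ND^2$ gives $3\gamma_\ell W\le2GD\le1/(6\gamma)$. Since $2\cdot12.2+1/6<25$ and $418\cdot2^{1/3}<530$, in both cases \eqref{eq:grid} yields
\[
Q\le3\gamma W+\frac{25\Lambda}\gamma+530\Big(\frac{EC^2}\gamma\Big)^{1/3}+GC .
\]
Summing over the blocks proves the lemma.
\end{proof}

\subsection*{Details of Section~\ref{sec:lower}}

\subsubsection*{Proof of Lemma~\ref{lem:prior}}

\begin{proof}
(a) Let all $\theta_t$ equal one uniform variable $\theta\in[-1,1]$. After $s$ rounds, the number $a$ of positive signs is uniform on $\{0,\dots,s\}$, and $(1+\theta)/2$ has posterior $\mathrm{Beta}(a+1,s-a+1)$. The squared error of any forecast is, in expectation, at least the expected posterior variance of $\theta$. This equals
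\[
\frac4{s+1}\sum_{a=0}^s\frac{(a+1)(s-a+1)}{(s+2)^2(s+3)}=\frac2{3(s+2)}\ge\frac1{3(s+1)}.
\]
Summing over $s=0,\dots,T-1$ proves the claim.

(b) Let $S=\max\{1,\lfloor(TA^2/8)^{1/3}\rfloor\}$. Then $\frac14(TA^2)^{1/3}\le S\le T$. Put $n=\lfloor T/S\rfloor\ge T/(2S)$ and $\delta=n^{-1/2}$. Split the rounds into $S$ segments of length at least $n$. On each segment let $\theta_t$ be constant and equal to $\pm\delta$, with independent fair signs. The variation is $0$ if $S=1$, and otherwise it is at most $2\delta S\le(8S^3/T)^{1/2}\le A$.

Consider a round preceded by $s$ rounds of its own segment. The other segments carry no information about its sign. Let $\mathbb P_\pm$ be the two possible laws of those $s$ observations. Since $\frac12[(y-\delta)^2+(y+\delta)^2]\ge\delta^2$ for every $y$, the expected squared error is at least
\[
\delta^2\sum_\omega\min\{\mathbb P_+(\omega),\mathbb P_-(\omega)\}\ge\frac{\delta^2}2\Big(\sum_\omega\sqrt{\mathbb P_+(\omega)\mathbb P_-(\omega)}\Big)^2=\frac{\delta^2}2(1-\delta^2)^s,
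\]
where we used the Cauchy--Schwarz inequality. The sum over $s=0,\dots,n-1$ is $\frac12(1-(1-1/n)^n)\ge\frac14$. Hence $\mathcal R\ge S/4\ge\frac1{16}(TA^2)^{1/3}$.
\end{proof}

\end{document}
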